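# A Square-Root Law for Endogeneity in Linear Pricing with Markdown Data

Claude

*Autonomous unpublished manuscript*

**Abstract** When past prices were set in response to past demand, the known regret guarantees for predict-then-optimize carry a factor of order $d\log n$, for $d$ parameters and $n$ observations. We show that this factor drops to its square root when the history consists of markdowns. In our model, demand is linear, with an intercept for each of $k=d-1$ segments and a common price sensitivity. The sequence of segments is fixed in advance. Prices never rise within a segment, but the timing and depth of the cuts may depend on the past in any unknown way. For conditionally sub-Gaussian noise of known scale, a cubic estimating function attains the factor $\sqrt{k\log n}$. We prove a matching lower bound for every method, with Gaussian noise, when the segments have equal length, $k$ is at most polynomial in that length, and the price dispersion lies in an explicit wide range. In the same regime, least squares can still incur the full factor $k\log n$ in estimating the price sensitivity from markdown data.

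**Keywords** Contextual stochastic optimization · Endogeneity · Markdown pricing · Minimax lower bound

**Mathematics Subject Classification (2020)** 90C15 · 62C20 · 62J05

## 1 Introduction

A seller who sees a context $\zeta$ before posting a price $x$ wants to solve

$$\min_{x\in\mathcal X}\ \mathbb E_{\mathbb P_{\xi|(\zeta,x)}}[-x\xi], \tag{1}$$

where $\xi$ is the demand. The demand model has to be learned from a sales history in which the prices themselves reacted to earlier sales.

Cao, Gao and Yang [5] study predict-then-optimize (PTO) and estimate-then-optimize (ETO) for such histories, with no restriction on how decisions depend on the past. For linear demand, their regret bound has order $\sigma^2d\log n\log(d/\delta)/\Lambda_n$. Here $\sigma$ is the noise level, $\delta$ is the failure probability, and $\Lambda_n$ is the smallest eigenvalue of the design matrix. For general adaptive linear designs, a factor $d\log n$ is unavoidable even when only one coefficient is wanted [13]. A substantial improvement must therefore use some property of the history.

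We consider a property that is common in retail and can be checked from the data: the price only goes down. Such histories can be strongly endogenous. A seller cuts the price after a run of poor sales, sales return to their mean, and the recovery is credited to the cut.

Our contexts are $k$ segments, such as stores or products, whose sequence is fixed in advance. Each segment has its own intercept, and all share a price sensitivity $b$. Let $D_n$ be the total price dispersion within segments. With prices fixed in advance, $b$ can be estimated with squared error of order $\sigma^2/D_n$. We ask by what factor endogenous markdowns inflate this error, at a fixed confidence level.

In Sections 3 and 4, we show that the factor is at most of order $\sqrt{k\log n}$, under the noise assumption of [5] with $\sigma$ known. The estimator projects least squares onto a confidence interval built from a cubic function of the residuals. For i.i.d. noise, a simpler estimator with no tuning parameter attains $\sqrt{k\log(n/k)}$.

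In Section 5, we derive bounds on approximation error and regret, and we determine how far they can be improved. Suppose each segment has $T$ observations, $T$ is large, and $k$ is at most polynomial in $T$. For dispersion levels between $\sigma^2\sqrt{k\log_2T}$ and $\sqrt k\,T^{1-\varepsilon}$, the factor $\sqrt{k\log n}$ is optimal for estimating $b$, for squared approximation error, and for regret. This holds even with Gaussian noise. In the same regime, least squares incurs the factor $k\log n$ under a simple markdown rule. We also show that a factor of order $k$ returns if we allow price increases, adaptive withdrawal of segments, or a period effect.

### 1.1 Related Literature

Lai and Wei [14] proved that least squares is consistent under adaptive designs when the smallest eigenvalue dominates the logarithm of the largest. They also showed that it can fail at the boundary of this condition. Finite-sample bounds with the factor $d\log n$ follow from self-normalized inequalities [1, 5]. Lower bounds for unrestricted designs appear in [13, 15] and, for kernel regression, in [9]. Online debiasing [8, 13] restores asymptotic normality but is subject to these lower bounds.

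The closest work on restricted adaptivity is [16]. There, $d$ is replaced by the number of adaptive covariates, provided that the other covariates are i.i.d. and independent of the adaptive ones. This excludes prices that depend on the current segment, and the estimation bound retains $\log n$. To our knowledge, $k\log n$ was the best available factor for adaptive markdown histories.

In econometric terms, our model is a fixed-effects panel with a predetermined regressor. The bias of least squares in such panels [17], the removal of intercepts by differencing [3], and the use of nonlinear moment conditions [2] are classical, and we build on these ideas. Our guarantee needs no assumption on instrument strength, because it depends on the prices only through $D_n$.

Square roots of the same kind appear in testing. Wei, Wainwright and Guntuboyina [19] showed that the squared radius for detecting a fixed monotone signal in Gaussian noise has order $\sqrt{\log n}$. We use the same device of a sparse prior over geometric scales in our lower bound. The problems differ in two ways. Our monotone signal is observed up to a scalar, so there would be no penalty without feedback. It may also be chosen after the noise is seen, so the upper bound must hold for all monotone signals at once.

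Finally, the restriction to markdowns is standard in clearance pricing [6], and its cost for online learning is studied in [7, 10]. In those papers the learner chooses the prices. Here the analyst inherits them.

## 2 Model Setup

### 2.1 Pricing with Segments

Let $\zeta\in\{1,\dots,k\}$ and $\mathcal X=[1,2]$. Demand follows

$$\xi=a_\zeta+bx+\epsilon,\qquad \theta^*=(a_1,\dots,a_k,b)\in\Theta:=[2,4]^k\times[-\tfrac32,-\tfrac12]. \tag{2}$$

This is the linear demand model of [5, Examples 1 and 6] with a categorical context. The numerical endpoints are chosen for convenience.

Fix a target context $\zeta$. The objective in (1) is $\Phi_*(x)=-x(a_\zeta+bx)$, and $x^*$ denotes its minimizer over $\mathcal X$. A method returns an estimate $\widehat b$, a price $\widehat x_n\in\mathcal X$, and an estimate $\Phi_n$ of the optimal value. Following [5], we call $\Phi_n-\Phi_*(x^*)$ the *approximation error* and $\Phi_*(\widehat x_n)-\Phi_*(x^*)$ the *regret*.

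Since prices are positive, revenue determines demand. Our lower bounds for arbitrary methods therefore cover both PTO and ETO.

### 2.2 Markdown Histories

We observe $(\zeta_i,X_i,\xi_i)_{i\le n}$ from (2). The sequence $\zeta_1,\dots,\zeta_n$ is deterministic. The seller chooses $X_i$ from the earlier observations, possibly at random, by a rule that the analyst does not know. Let $\mathcal H_i$ be generated by the first $i-1$ observations and $X_i$. The noise assumption is that of [5].

**Assumption 1** *For all $i$ and all $s\in\mathbb R$, we have $\mathbb E[\exp(s\epsilon_i)\mid\mathcal H_i]\le\exp(s^2\sigma^2/2)$.*

Segment $j$ occurs $T_j\ge2$ times. We write its prices, demands and noises in time order as $X_{j,t}$, $\xi_{j,t}$, $\epsilon_{j,t}$, and their averages as $\bar X_j$, $\bar\xi_j$, $\bar\epsilon_j$.

**Assumption 2** *For every $j$, we have $X_{j,1}\ge X_{j,2}\ge\dots\ge X_{j,T_j}$.*

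As in the dynamic pricing literature [12], we measure information by the price dispersion

$$D_n:=\sum_{j=1}^k\sum_{t=1}^{T_j}(X_{j,t}-\bar X_j)^2 .$$

Let $V_n$ be the Gram matrix of the features $(e_{\zeta_i},X_i)$, and let $\Lambda_n$ be its smallest eigenvalue. When $D_n>0$, the last diagonal entry of $V_n^{-1}$ is $1/D_n$, which is the normalization used in [13, 16]. Evaluating the quadratic form of $V_n$ at $(-\bar X_1,\dots,-\bar X_k,1)$ and at $(e_\zeta,0)$ gives

$$\Lambda_n\le\min\{D_n,T_\zeta\}. \tag{3}$$

## 3 Statistical Estimation

In model (2), the PTO estimator of [5] is least squares, whose slope is

$$\widehat b^{\rm LS}=\frac1{D_n}\sum_{j,t}(X_{j,t}-\bar X_j)\,\xi_{j,t}.$$

When $D_n=0$, we set it to $-1$. The weights $X_{j,t}-\bar X_j$ depend on the noise, which causes bias. We will use estimating functions that, at the true parameter, do not involve the prices.

Within each segment, pair the first observation with the last, the second with the second last, and so on. For $t\le M_j:=\lfloor T_j/2\rfloor$, define

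$$u_{j,t}=X_{j,t}-X_{j,T_j+1-t},\qquad v_{j,t}=\xi_{j,t}-\xi_{j,T_j+1-t},\qquad \eta_{j,t}=\epsilon_{j,t}-\epsilon_{j,T_j+1-t}.$$

The intercepts cancel, so $v=bu+\eta$. Under Assumption 2, $u_{j,t}$ is nonnegative and nonincreasing in $t$.

A *block* is a set $I=\{(j,t):2^m\le t<2^{m+1}\}$, where $j$ is fixed, $m\ge0$, and $2^{m+1}-1\le M_j$. The collection $\mathcal I$ of all blocks satisfies

$$|\mathcal I|\le\sum_j\log_2T_j\le k\log_2(n/k),\qquad \sum_{I\in\mathcal I}\frac1{|I|}\le2k. \tag{4}$$

For an array $z$, put $S_I(z)=|I|^{-1/2}\sum_{\alpha\in I}z_\alpha$. These block sums capture the dispersion of a markdown history.

**Lemma 1** *Under Assumption 2, $D_n\le3\sum_{I\in\mathcal I}S_I(u)^2$.*

The proof is in Section 6.1. The lemma already handles i.i.d. noise. If $D_n>0$, let $\widetilde b$ be the solution $\beta$ of

$$\sum_{I\in\mathcal I}S_I(v-\beta u)\,\big|S_I(v-\beta u)\big|=0. \tag{5}$$

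The left side decreases strictly and continuously from $+\infty$ to $-\infty$, so there is exactly one solution. If $D_n=0$, set $\widetilde b=-1$.

**Proposition 1** *Suppose Assumptions 1 and 2 hold and the $\epsilon_i$ are i.i.d. Then*

$$\mathbb E\big[D_n(\widetilde b-b)^2\big]\le48\,\sigma^2\sqrt{k\log_2(n/k)}.$$

*Proof* Let $\psi(s)=s|s|$. For $g\ge0$ and any $s$,

$$\psi(s+g)-\psi(s)=\int_s^{s+g}2|r|\,dr\ge g^2/2 .$$

Every $S_I(u)$ is nonnegative, so all terms of (5) move in the same direction as $\beta$ goes from $b$ to $\widetilde b$. Together with Lemma 1, this gives

$$\Big|\sum_I\psi(S_I(\eta))\Big|\ge\frac12(\widetilde b-b)^2\sum_IS_I(u)^2\ge\frac16D_n(\widetilde b-b)^2 .$$

The variables $S_I(\eta)$ are independent, symmetric, and sub-Gaussian with variance proxy $2\sigma^2$. Their fourth moments are at most $64\sigma^4$. The left side therefore has expectation at most $8\sigma^2|\mathcal I|^{1/2}$, and (4) completes the proof. □

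## 4 Confidence Interval for the Price Sensitivity

Assumption 1 allows the variance and skewness of the noise to depend on the history. The terms of (5) then need not have mean zero at $\beta=b$, and their biases can add up to order $|\mathcal I|$. We remove this bias in three steps, with the lemmas proved in Section 6.

(I) We use only products of distinct noise variables. These have mean zero for any martingale noise.

(II) We combine a linear and a cubic polynomial of this kind so that, like $\psi$, the result grows at least quadratically under nonnegative shifts.

(III) We compare this growth with the fluctuation of the polynomial at the true parameter.

Fix $\delta\in(0,1)$ and set

$$\ell=\log\frac{2n}\delta,\qquad w_I=\sigma\sqrt{8\Big(1+\frac\ell{|I|}\Big)},\qquad \tau=30\,\sigma^2\log^3(8/\delta)\sqrt{k\ell}.$$

For each block, define

$$Q_I(z)=\frac1{|I|}\sum_{\alpha\in I}z_\alpha^2,\qquad U_I(z)=\frac6{|I|^{3/2}}\sum_{A\subset I,\ |A|=3}\ \prod_{\alpha\in A}z_\alpha .$$

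Our estimating function is

$$F(z)=\sum_{I\in\mathcal I}\Big(\frac{U_I(z)}{w_I}+4w_IS_I(z)\Big),$$

and we use it on the closed convex set $\mathcal Z=\{z:Q_I(z)\le w_I^2\text{ for all }I\in\mathcal I\}$.

**Lemma 2** *If $z,z'\in\mathcal Z$ and $z'\ge z$ coordinatewise, then*

$$F(z')-F(z)\ge\frac1{\sqrt2}\sum_{I\in\mathcal I}S_I(z'-z)^2 .$$

**Lemma 3** *Under Assumption 1, with probability at least $1-5\delta/8$, we have $\eta\in\mathcal Z$ and $|F(\eta)|\le\tau$.*

Define

$$\mathcal C_n=\big\{\beta\in\mathbb R:\ v-\beta u\in\mathcal Z,\ \ |F(v-\beta u)|\le\tau\big\}.$$

Computing this set requires only the roots of quadratic and cubic polynomials in $\beta$. Let $\widehat b$ be the point of $\mathcal C_n$ nearest to $\widehat b^{\rm LS}$. If $\mathcal C_n$ is empty, let $\widehat b=\widehat b^{\rm LS}$.

**Theorem 1** *Suppose Assumptions 1 and 2 hold. On every sample path, $\mathcal C_n$ is empty or a closed interval of length at most $\rho_n$, where*

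$$\rho_n^2:=\frac{9\tau}{D_n}=\frac{270\,\sigma^2\log^3(8/\delta)\sqrt{k\log(2n/\delta)}}{D_n}.$$

*With probability at least $1-\delta$, we have $b\in\mathcal C_n$, and hence*

$$|\widehat b-b|\le\min\big\{\rho_n,\ |\widehat b^{\rm LS}-b|\big\}.$$

*Proof* The set of $\beta$ with $v-\beta u\in\mathcal Z$ is closed and convex. On this set, $F(v-\beta u)$ is continuous, and it is nonincreasing by Lemma 2. Thus $\mathcal C_n$ is closed and convex.

For $\beta<\beta'$ in $\mathcal C_n$, Lemmas 1 and 2 give

$$2\tau\ge F(v-\beta u)-F(v-\beta'u)\ge\frac{(\beta'-\beta)^2D_n}{3\sqrt2}.$$

Since $6\sqrt2<9$, the length bound follows. Coverage follows from Lemma 3, because $v-bu=\eta$. Finally, projection onto an interval containing $b$ cannot increase the distance to $b$. □

We have not optimized the constants. By the last inequality of the theorem, $\widehat b$ also keeps the accuracy of least squares on histories where least squares does well.

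*Remark 1* The proof extends to a nonlinear price response $f_\theta(\zeta,x)$ in place of $bx$. Suppose each difference $f_\theta-f_{\theta'}$ is monotone in $x$, in the same direction for all contexts. Form $\mathcal C_n$ from the paired differences of the residuals $\xi-f_\theta$. Coverage is unchanged. For any two members $\theta,\theta'$, the within-segment dispersion of $f_\theta-f_{\theta'}$ along the history is at most $9\tau$.

*Remark 2* A few segments that violate Assumption 2 can be discarded after seeing the data. Apply the moment bound of Section 6.3 to each segment separately. With probability at least $1-\delta/8$, every segment contributes at most $\tau_1=30\sigma^2\log^3(8k/\delta)\sqrt\ell$ to $F(\eta)$ in absolute value. If $r$ segments are discarded, Theorem 1 therefore holds for the remaining data and their dispersion, with $\tau+r\tau_1$ in place of $\tau$.

## 5 Performance Guarantees and Their Limits

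### 5.1 Upper Bounds

We use $\widehat b$ in the PTO approach. Set $\widehat a_\zeta=\bar\xi_\zeta-\widehat b\bar X_\zeta$ and $\widehat\Phi(x)=-x(\widehat a_\zeta+\widehat bx)$. Let $\widehat x_n$ minimize $\widehat\Phi$ over $\mathcal X$, with optimal value $\Phi_n$.

**Theorem 2 (Performance of corrected PTO)** *Suppose Assumptions 1 and 2 hold, and let $r_n=\rho_n+\sigma\sqrt{2\log(2/\delta)/T_\zeta}$. With probability at least $1-2\delta$,*

$$|\Phi_n-\Phi_*(x^*)|\le2r_n,\qquad \Phi_*(\widehat x_n)-\Phi_*(x^*)\le18r_n^2 .$$

*Proof* The error of the fitted objective is

$$E(x):=\widehat\Phi(x)-\Phi_*(x)=-x\big[\bar\epsilon_\zeta+(\widehat b-b)(x-\bar X_\zeta)\big].$$

The average $\bar\epsilon_\zeta$ is sub-Gaussian with variance proxy $\sigma^2/T_\zeta$. By Theorem 1, with probability at least $1-2\delta$ we have $|\bar\epsilon_\zeta|+|\widehat b-b|\le r_n$. On this event, $|E|\le2r_n$ and $|E'|\le3r_n$ on $\mathcal X$. The first bound controls the approximation error.

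The optimality of $x^*$ and of $\widehat x_n$ gives

$$|b|(\widehat x_n-x^*)^2\le\Phi_*(\widehat x_n)-\Phi_*(x^*)\le E(x^*)-E(\widehat x_n)\le3r_n|\widehat x_n-x^*|.$$

Hence the regret is at most $9r_n^2/|b|\le18r_n^2$. □

For fixed $\delta$, (3) shows that the regret is $O(\sigma^2\sqrt{d\log n}/\Lambda_n)$. On markdown histories, this replaces the factor $d\log n\log d$ of [5, Theorems 1 and 4] by $\sqrt{d\log n}$.

### 5.2 Lower Bounds

From now on, every segment has $T\ge2$ observations, so $n=kT$. For a dispersion level $\lambda>0$, define

$$t_1=\Big\lceil\frac{24000\,\lambda}{\sqrt k}\Big\rceil,\qquad L=\Big\lfloor\log_2\frac T{t_1}\Big\rfloor. \tag{6}$$

The integer $L$ counts the time scales that our constructions can use while keeping the prices in $\mathcal X$. We consider three losses: the squared error of the estimate of $b$, the squared approximation error, and the regret.

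**Theorem 3 (Lower bound for all methods)** *There are universal constants $c,K_0>0$ with the following property. Suppose that either*

*(i) $kL\ge K_0$ and $\Gamma=\sqrt{kL}$; or*

*(ii) $k\ge K_0$, $\lambda\le\frac1{320}\sqrt{k/\log k}$, and $\Gamma=\sqrt{k\log k}$.*

*Suppose also that $\lambda\ge\sigma^2\Gamma$. Then for every method and each of the three losses, there are $\theta^*\in\Theta$ and a history satisfying Assumptions 1 and 2 such that*

$$\mathbb P\Big\{D_n\ge\lambda\ \text{ and }\ \mathrm{loss}\ge\frac{c\,\sigma^2\Gamma}\lambda\Big\}\ge\frac25 .$$

*The noise can be taken i.i.d. $N(0,\sigma^2)$ in case (i), and independent in case (ii).*

In both cases $1/T\le\sqrt k/\lambda$. For fixed $\delta$, Theorems 1 and 2 therefore bound all three losses by $O(\sigma^2\sqrt{k\log n}/\lambda)$ when $D_n\ge\lambda$.

To compare the bounds, fix $\varepsilon\in(0,1)$ and $A>0$, and let $T\to\infty$ with

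$$k\le T^A,\qquad \sigma^2\sqrt{k\log_2T}\le\lambda\le\sqrt k\,T^{1-\varepsilon}. \tag{7}$$

Then $L$ has order $\log n$, and the upper and lower bounds agree up to constants. For i.i.d. noise, case (i) matches Proposition 1 in this range of $\lambda$ without the condition $k\le T^A$.

Case (ii) applies when $\sigma^2\le1/(320\log k)$. It shows that, under Assumption 1 alone, the $\log n$ of Theorem 1 cannot be replaced by the $\log(n/k)$ of Proposition 1.

The next result shows that the improvement requires a change of estimator.

**Theorem 4 (Lower bound for least squares)** *There are universal constants $c,K_0>0$ such that the following holds whenever $kL\ge K_0$. For some $\theta^*\in\Theta$ and some markdown rule, with i.i.d. $N(0,\sigma^2)$ noise, the following three bounds hold together with probability at least $9/10$:*

$$\lambda\le D_n\le48\lambda,\qquad(\widehat b^{\rm LS}-b)^2\ge\frac{c\,\sigma^2kL}\lambda,\qquad \Phi_*(\widehat x_n^{\rm LS})-\Phi_*(x^*)\ge c\min\Big\{1,\frac{\sigma^2kL}\lambda\Big\}.$$

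*Here $\widehat x_n^{\rm LS}$ is the PTO price based on least squares.*

The rule reviews sales at doubling times and cuts the price whenever recent sales fell short of the forecast.

*Example 1* Take one segment, $\sigma=1$ and $\lambda=\log n$. On the histories of Theorem 4, the regret of least-squares PTO stays bounded away from zero with probability at least $9/10$ as $n\to\infty$. On the same histories, the regret of corrected PTO is $O(1/\sqrt{\log n})$ at any fixed confidence level. ♣

The last example shows that the restrictions of our model matter.

*Example 2* Let $T=2$, $\sigma\le1/16$ and $\Delta=4\sigma$, and let $s_1,\dots,s_k$ be independent fair signs. The prices are $X_{j,1}=3/2$ and $X_{j,2}=3/2-s_j/4$.

In the first model, $a_j=3$ and $b=-1$. The noises are $\epsilon_{j,1}=\sigma s_j$ and $\epsilon_{j,2}=0$, and the seller reads $s_j$ from the first demand. In the second model, the signs are drawn in advance, there is no noise, $b=-1+\Delta$, and $a_j=3-\Delta(3/2-s_j/4)$.

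The data have the same law in both models, while $\Delta^2D_n=\sigma^2k/2$. Thus allowing one price increase per segment forces a factor of order $k$.

Two variants contain no price increase. In the first, the seller withdraws each segment with $s_j=-1$ after one period. The laws still agree, and $D_n$ is roughly halved. In the second, every second-period price is lowered by a further $1/4$, and demand has an unknown second-period effect. The laws agree when this effect is $0$ in the first model and $\sigma$ in the second. So the square-root law fails under adaptive withdrawal, and it fails for general covariates. ♣

## 6 Proofs for Sections 3–5

### 6.1 Proof of Lemma 1

Fix a segment and drop $j$. Let $x_0=X_{\lceil T/2\rceil}$. For $t\le M$, we have $X_t\ge x_0\ge X_{T+1-t}$. Therefore

$$\sum_t(X_t-\bar X)^2\le\sum_t(X_t-x_0)^2\le\sum_{t\le M}u_t^2 .$$

Let $I_m$ be the block of size $2^m$. Then $u_1^2=S_{I_0}(u)^2$.

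Now let $m\ge1$ and $2^m\le t\le\min\{M,2^{m+1}-1\}$. The block $I_{m-1}$ belongs to $\mathcal I$, and $u_t$ is at most the average of $u$ over it. Hence $u_t^2\le2^{1-m}S_{I_{m-1}}(u)^2$. There are at most $2^m$ such indices, so together they contribute at most $2S_{I_{m-1}}(u)^2$. Summing over $m$ and over segments proves the lemma. □

### 6.2 Proof of Lemma 2

Fix a block and drop $I$. In the coordinates $y_\alpha=z_\alpha/\sqrt{|I|}$, we have $S=\sum y_\alpha$ and $Q=\sum y_\alpha^2$, and $U$ is six times the third elementary symmetric polynomial. Thus

$$\frac{\partial U}{\partial y_\alpha}=3\big[(S-y_\alpha)^2+y_\alpha^2-Q\big]\ge\frac32S^2-3Q .$$

This also holds for $|I|\le2$, where $U=0$.

By convexity, $Q\le w^2$ along the line segment from $z$ to $z'$. The increments of the $y_\alpha$ are nonnegative and sum to $G:=S(z'-z)$. Integrating along the segment,

$$U(z')-U(z)\ge G\int_0^1\Big[\frac32\big(S(z)+sG\big)^2-3w^2\Big]ds\ge\frac{G^3}8-3w^2G ,$$

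where we used $\int_0^1(S(z)+sG)^2ds\ge G^2/12$.

The contribution of the block to $F(z')-F(z)$ is therefore at least $G^3/(8w)+wG$. By the arithmetic–geometric mean inequality, this is at least $G^2/\sqrt2$. □

### 6.3 Proof of Lemma 3

We first show that $\eta\in\mathcal Z$ with high probability. Integrating Assumption 1 over $s\sim N(0,1/(2\sigma^2))$ gives

$$\mathbb E\big[\exp\big(\epsilon_i^2/(4\sigma^2)\big)\mid\mathcal H_i\big]\le\sqrt2 .$$

A block $I$ involves a deterministic set of $2|I|$ observations, and $|I|Q_I(\eta)$ is at most twice the sum of their squared noises. By iterated conditioning,

$$\mathbb E\exp\big(|I|Q_I(\eta)/(8\sigma^2)\big)\le2^{|I|}.$$

Markov's inequality gives $\mathbb P\{Q_I(\eta)>w_I^2\}\le e^{-\ell}$. There are at most $n$ blocks, so $\mathbb P\{\eta\notin\mathcal Z\}\le\delta/2$.

To bound $F(\eta)$, we use the following inequality.

**Lemma 4 (Rio [18, Theorem 2.1])** *For $q>2$ and martingale differences $Y_i\in L^q$, we have $\|\sum_iY_i\|_q^2\le(q-1)\sum_i\|Y_i\|_q^2$.*

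Let $P$ be a linear combination of products of $m$ distinct noise variables, and let $|P|$ be the Euclidean norm of its coefficients. We claim that

$$\|P\|_q\le(q\sigma)^m|P|,\qquad q>2. \tag{8}$$

Use $|y|^q\le(q/(es))^q(e^{sy}+e^{-sy})$ with $s=\sqrt q/\sigma$. Assumption 1 then gives

$$\mathbb E[|\epsilon_i|^q\mid\mathcal H_i]\le2(q\sigma^2/e)^{q/2}\le(q\sigma^2)^{q/2}.$$

Group the monomials of $P$ by their latest observation. This writes $P=\sum_i\epsilon_iP_i$, where $P_i$ has degree $m-1$, depends only on earlier noises, and satisfies $\sum_i|P_i|^2=|P|^2$. Lemma 4 yields $\|P\|_q^2\le q^2\sigma^2\sum_i\|P_i\|_q^2$. Now (8) follows by induction from the case $m=0$.

Different blocks involve disjoint sets of observations. As polynomials in $\epsilon$, the block statistics satisfy

$$|S_I(\eta)|^2=2,\qquad|U_I(\eta)|^2=\frac{36}{|I|^3}\cdot8\binom{|I|}3\le48 .$$

By (4), $|\mathcal I|\le\frac32k\ell$. The linear part of $F(\eta)$ thus has squared coefficient norm

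$$32\sum_Iw_I^2\le256\sigma^2\big(|\mathcal I|+2k\ell\big)\le900\,\sigma^2k\ell .$$

The cubic part has squared coefficient norm at most $48\sum_Iw_I^{-2}\le9k\ell/\sigma^2$. By (8),

$$\|F(\eta)\|_q\le(30q+3q^3)\sigma^2\sqrt{k\ell}\le10.5\,q^3\sigma^2\sqrt{k\ell}.$$

Take $q=\log(8/\delta)>2$. Then $\tau\ge e\|F(\eta)\|_q$, so $\mathbb P\{|F(\eta)|>\tau\}\le e^{-q}=\delta/8$. □

### 6.4 Proof of Theorem 3

Let $\theta^0$ have all intercepts equal to $3$ and slope $-1$. Call $\xi_{j,t}-(3-X_{j,t})$ the *forecast error*. We compare two explanations for a positive forecast error that disappears after a price cut. Under the first, the error was noise and it triggered the cut. Under the second, the cut was planned and it removed the error.

Let $\mathbb P_0$ be the law of a markdown history under $\theta^0$. Let $\mathbb P_1$ be the mixture obtained by drawing a markdown schedule in $[7/4,2]$ in advance and following it under the parameter

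$$b=-1+\Delta,\qquad a_j=3-\Delta X_{j,T}. \tag{9}$$

For $0<\Delta\le1/4$, this parameter lies in $\Theta$. Under (9), the forecast error is $\Delta(X_{j,t}-X_{j,T})+\epsilon_{j,t}$.

**Lemma 5** *Suppose $0<\Delta\le1/4$, ${\rm TV}(\mathbb P_0,\mathbb P_1)\le1/10$, and $\mathbb P_1\{D_n\ge\lambda\}\ge9/10$. For every method and each loss, the event $\{D_n\ge\lambda,\ \mathrm{loss}\ge\Delta^2/144\}$ has probability at least $2/5$ under $\mathbb P_0$ or under some component of $\mathbb P_1$.*

*Proof* Under $\theta^0$, the optimal price is $3/2$ and the optimal revenue is $9/4$. Under (9), write $\underline x=X_{\zeta,T}\in[7/4,2]$. The optimal price and revenue satisfy

$$x^*=\frac32+\frac{\Delta(3-\underline x)}{2(1-\Delta)}\in\Big[\frac32+\frac\Delta2,\,2\Big),\qquad\frac{(3-\Delta\underline x)^2}{4(1-\Delta)}\le\frac94-\frac\Delta6 .$$

So the slope, the optimal price and the optimal value under $\mathbb P_0$ are separated from those under all components of $\mathbb P_1$ by gaps of $\Delta$, $\Delta/2$ and $\Delta/6$.

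Let $A$ be the event that the relevant output lies on the $\mathbb P_1$ side of the midpoint of its gap. Then

$$\mathbb P_0(A,\ D_n\ge\lambda)+\mathbb P_1(A^c,\ D_n\ge\lambda)\ge\mathbb P_1\{D_n\ge\lambda\}-{\rm TV}(\mathbb P_0,\mathbb P_1)\ge\frac45 .$$

On each of these two events, the output misses its target by at least half the gap. For the regret, note that it equals $|b|(\widehat x_n-x^*)^2$ with $|b|\ge3/4$. In all cases the loss is at least $\Delta^2/144$.

One of the two probabilities is at least $2/5$. If it is the second, the same holds for some component of the mixture. □

**A family of schedules.** With $t_1$ and $L$ from (6), put $K=kL$ and $t_m=2^{m-1}t_1$ for $m\le L$. Then $t_L\le T/2$. Given bits $B_{j,m}$ and a scale $\kappa>0$, define

$$X_{j,t}=2-\kappa\sum_{m=1}^L\frac{B_{j,m}}{\sqrt{t_m}}\,\mathbf 1\{t>t_m\}. \tag{10}$$

We always take $\kappa^2\le120\lambda/\sqrt k\le t_1/200$. The total cut is then at most $200^{-1/2}/(1-2^{-1/2})<1/4$, so all prices lie in $[7/4,2]$.

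Let $\varphi_m(t)=t_m^{-1/2}\mathbf 1\{t\le t_m\}$, which is a unit vector in $\mathbb R^T$, and let $\widetilde\varphi_m$ be $\varphi_m$ minus its average. Then $X_{j,t}-X_{j,T}=\kappa\sum_mB_{j,m}\varphi_m(t)$. For $l\le m$,

$$\langle\varphi_l,\varphi_m\rangle=2^{-(m-l)/2},\qquad\langle\widetilde\varphi_l,\widetilde\varphi_m\rangle=2^{-(m-l)/2}\Big(1-\frac{t_m}T\Big).$$

The second Gram matrix has nonnegative entries, diagonal entries at least $1/2$, and row sums at most $6$. Hence

$$\frac{\kappa^2}2\sum_{j,m}B_{j,m}\le D_n\le6\kappa^2\sum_{j,m}B_{j,m}. \tag{11}$$

**Case (i).** Set

$$p=\frac1{30\sqrt K},\qquad\kappa^2=\frac{4\lambda}{Kp}=\frac{120\lambda}{\sqrt K},\qquad\Delta=\frac\sigma\kappa .$$

Then $\Delta^2=\sigma^2\Gamma/(120\lambda)\le1/16$. Under both laws, the noise is i.i.d. $N(0,\sigma^2)$ and the segments are independent. We describe one segment, and write $y\in\mathbb R^T$ for its forecast errors divided by $\sigma$. The data of the segment are a function of $(B,y)$.

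Under $\mathbb P_1$, the bits are i.i.d. Bernoulli$(p)$. Given the bits, $y$ is Gaussian with identity covariance and mean $\mu=\sum_mB_m\varphi_m$. Define

$$R_m^0=\exp\Big(\langle\varphi_m,y\rangle-\frac12\Big),\qquad R_m=R_m^0\exp\Big(-\sum_{l<m}B_l\langle\varphi_l,\varphi_m\rangle\Big)\le R_m^0 .$$

The variable $R_m$ is known after period $t_m$, and

$$\prod_mR_m^{B_m}=\exp\big(\langle\mu,y\rangle-\|\mu\|_2^2/2\big).$$

Under $\mathbb P_0$, the vector $y$ is standard Gaussian. After period $t_m$, the seller uses independent randomization to set $B_m=1$ with probability $pR_m/(1-p+pR_m)$. This is a valid markdown rule. Comparing the two joint densities of $(B,y)$ gives, for one segment,

$$\frac{d\mathbb P_1}{d\mathbb P_0}=\prod_{m=1}^L\big(1+p(R_m-1)\big).$$

Since $-\log(1+s)\le-s+s^2$ for $s\ge-1/2$, the segment contributes to ${\rm KL}(\mathbb P_0\|\mathbb P_1)$ at most

$$\sum_m\Big(p\,\mathbb E_0[1-R_m]+p^2\,\mathbb E_0[(R_m-1)^2]\Big). \tag{12}$$

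We have $\mathbb E_0R_m^0=1$ and $\mathbb E_0[R_l^0R_m^0]\le e$. The rule also gives $\mathbb E_0[B_l\mid y]\le2pR_l^0$. Using $1-e^{-s}\le s$,

$$\mathbb E_0[1-R_m]=\mathbb E_0[R_m^0-R_m]\le\sum_{l<m}2^{-(m-l)/2}\,\mathbb E_0[R_m^0B_l]\le\frac{2ep}{\sqrt2-1}.$$

Moreover, $\mathbb E_0[(R_m-1)^2]\le e+1$. Each term of (12) is therefore at most $17p^2$.

Summing over segments gives ${\rm KL}(\mathbb P_0\|\mathbb P_1)\le17Kp^2=17/900$. By Pinsker's inequality, ${\rm TV}(\mathbb P_0,\mathbb P_1)\le1/10$.

By (11) and Chebyshev's inequality,

$$\mathbb P_1\{D_n<\lambda\}\le\mathbb P_1\Big\{\sum_{j,m}B_{j,m}<\frac{Kp}2\Big\}\le\frac4{Kp}.$$

This is at most $1/10$ when $K_0$ is large enough. Lemma 5 now proves case (i).

**Case (ii).** Set

$$h=\sqrt{\log k},\qquad p=\frac1{5h\sqrt k},\qquad\kappa^2=\frac{4\lambda}{kp},\qquad\Delta=\frac{\sigma h}{\sqrt2\,\kappa}.$$

The hypotheses give $\kappa\le1/4$ and $\Delta^2=\sigma^2\Gamma/(40\lambda)\le1/16$.

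Each segment now has a single bit $B$. Its first price is $2$, and all its later prices are $2-\kappa B$. Let $y$ be its forecast errors divided by $\sigma/\sqrt2$. Under both laws, the segments are independent, and $y_2,\dots,y_T$ are i.i.d. standard Gaussian and independent of $(B,y_1)$.

Under $\mathbb P_1$, the bit is Bernoulli$(p)$ and the noise is $N(0,\sigma^2/2)$. Thus $y_1\mid B\sim N(hB,1)$.

Under $\mathbb P_0$, we give $(B,y_1)$ the law in which $B$ is Bernoulli$(p)$ and $y_1\mid B\sim N(h(B-p),1)$. To realize this law as a history, draw $y_1$ from its marginal, and let the seller draw $B$ from its conditional law given $y_1$.

To check Assumption 1, we use the Kearns–Saul inequality [11, 4]. For $0<p<1/2$ and all real $s$, it states that

$$\mathbb Ee^{s(B-p)}\le\exp\Big(\frac{(1-2p)s^2}{4\log((1-p)/p)}\Big).$$

Here $(1-p)/p\ge\sqrt k$, so $h(B-p)$ has variance proxy at most $1$. The first noise $\sigma y_1/\sqrt2$ therefore has variance proxy at most $\sigma^2$.

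The two laws differ only by a shift of $hp$ in each $y_1$. Hence ${\rm KL}(\mathbb P_0\|\mathbb P_1)=kh^2p^2/2=1/50$, and ${\rm TV}(\mathbb P_0,\mathbb P_1)\le1/10$.

Finally, $D_n\ge\frac12\kappa^2\sum_jB_j$. As in case (i), $\mathbb P_1\{D_n<\lambda\}\le4/(kp)\le1/10$ when $K_0$ is large enough. Lemma 5 completes the proof. □

### 6.5 Proof of Theorem 4

Take $\theta^*=\theta^0$ and the schedules (10), with $K=kL$ and $\kappa^2=8\lambda/K$. Put $t_0=0$ and $t_{L+1}=T$. For $l\le L+1$, define

$$N_l=t_l-t_{l-1},\qquad Z_{j,l}=\frac1{\sigma\sqrt{N_l}}\sum_{t_{l-1}<t\le t_l}\epsilon_{j,t}.$$

These variables are i.i.d. standard Gaussian. The seller sets $B_{j,m}=\mathbf 1\{Z_{j,m}<0\}$, which can be computed from the forecast errors after period $t_m$.

With probability at least $1-4/K$, at least $K/4$ bits equal one. On this event, (11) gives $\lambda\le D_n\le6\kappa^2K=48\lambda$.

The least-squares error is $\widehat b^{\rm LS}-b=\kappa\sigma W/D_n$, where

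$$W=\sum_{j=1}^k\sum_{m\le L}\sum_{l\le L+1}c_{ml}B_{j,m}Z_{j,l},\qquad c_{ml}=\sqrt{\frac{N_l}{t_m}}\Big(\mathbf 1\{l\le m\}-\frac{t_m}T\Big).$$

We have $c_{mm}\ge2^{-3/2}$ and $|c_{ml}|\le2^{-|m-l|/2}$. For $l\le m$, the second bound follows from $N_l\le t_l$. For $l>m$, it follows from $|c_{ml}|\le\sqrt{t_m/T}\le2^{-(L+1-m)/2}$.

Only the terms with $l=m$ have nonzero mean, and $\mathbb E[B_{j,m}Z_{j,m}]=-(2\pi)^{-1/2}$. Hence $\mathbb EW\le-K/8$.

Resampling one $Z_{j,l}$ affects terms whose coefficients have absolute sum at most $12$. It therefore changes $W$ by at most $24$ in $L^2$. The Efron–Stein inequality gives ${\rm Var}(W)\le576K$.

By Chebyshev's inequality, $W\le-K/16$ with probability $1-O(1/K)$. On both events,

$$g:=b-\widehat b^{\rm LS}\ge\frac{\sigma}{96\kappa}=\frac\sigma{96}\sqrt{\frac K{8\lambda}} .$$

It remains to bound the regret. By (6), $\kappa^2/T\le1/(3000\sqrt K)$. Thus $|\bar\epsilon_\zeta|\le\sigma/(192\kappa)\le g/2$, outside a further event of probability $O(K^{-1/2})$.

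The fitted demand at the target context is $3+\bar\epsilon_\zeta+g\bar X_\zeta-(1+g)x$. The unconstrained maximizer $x'$ of the fitted revenue satisfies

$$\frac32-x'=\frac{g(3-\bar X_\zeta)-\bar\epsilon_\zeta}{2(1+g)}\ge\frac g{4(1+g)}\ge\frac{\min\{1,g\}}8 .$$

Projecting $x'$ onto $[1,2]$ preserves this bound. The regret equals $(3/2-\widehat x_n^{\rm LS})^2$, so it is at least $\min\{1,g^2\}/64$. For $K_0$ large enough, the total failure probability is at most $1/10$. □

## 7 Conclusion

For linear demand with segment intercepts and a predetermined sequence of segments, markdown histories reduce the cost of endogeneity from $k\log n$ to $\sqrt{k\log n}$. This order is optimal in the regime (7), and least squares does not attain it.

Three questions remain open. Our differencing uses additive intercepts, so it does not cover logit demand. Our lower bound for all methods uses the fact that the pricing rule is unknown, and a known rule might permit a smaller factor. Finally, we have not determined the exact factor when a limited number of price increases is allowed.
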